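\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sh}{\mathbb S}
\newcommand{\calF}{\mathcal F}
\newcommand{\calL}{\mathcal L}
\newcommand{\calC}{\mathcal C}
\newcommand{\calK}{\mathcal K}
\newcommand{\sY}{\mathscr Y}
\newcommand{\sM}{\mathscr M}
\newcommand{\sF}{\mathscr F}
\newcommand{\sP}{\mathscr P}
\newcommand{\sA}{\mathscr A}
\newcommand{\sT}{\mathscr T}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A martingale approach to the well-posedness of\\ stochastic regular linear systems}
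\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Lahbiri and Hadd on regular linear systems in Hilbert spaces, with feedthrough zero, under a bounded linear multiplicative Brownian noise. The theorem says that the state lies in the domain of the Yosida extension of the observation operator at almost every time, almost surely, and that on finite intervals the output is bounded in mean square by the initial state and the control. First, we write the noise part of the output as one It\^o integral with values in a space of functions of time. Second, we identify it with the observation of the stochastic convolution by conditioning and Lebesgue differentiation. This gives the full limit that defines the Yosida extension, where the earlier argument gives a subsequence. Finally, we obtain their variation of constants formula, for generators perturbed by an admissible observation operator, by applying one bounded operator to the output.
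\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the output of a stochastic linear system whose control and observation operators are unbounded. L\"u \cite{Lu} introduced a notion of well-posedness for such systems, and Lamoline and Winkin \cite{LW} treated the port-Hamiltonian case. Lahbiri and Hadd \cite{LH} connected the question with the theory of regular linear systems and expressed the output pointwise in terms of the state. Their method has since been applied to unbounded nonlinear perturbations \cite{FH} and to boundary input delays \cite{HL}. More recently, Briat \cite[Section 5.2]{Briat} constructed the observation of a stochastic convolution when the noise enters through a finite dimensional space.

Our purpose is to give a simpler proof of the well-posedness theorem of \cite{LH}. We begin with the setting. Let $H$, $U$ and $\sY$ be Hilbert spaces, and let $A$ generate a $C_0$-semigroup $\T=(T(t))_{t\ge0}$ on $H$, with extension $(T_{-1}(t))_{t\ge0}$ to the extrapolation space $H_{-1}$. Let $(\Omega,\calF,\F,\PP)$ be a probability space with a complete filtration $\F=(\calF_t)_{t\ge0}$, and let $W$ be a real $\F$-Brownian motion. Given $B\in\calL(U,H_{-1})$, $C\in\calL(D(A),\sY)$ and $\sM\in\calL(H)$, the system is
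\begin{equation}\label{system}
\begin{cases}
dX(t)=(AX(t)+Bu(t))\,dt+\sM X(t)\,dW(t),& t>0,\quad X(0)=\xi,\\
Y(t)=CX(t),& t>0.
\end{cases}
\end{equation}
Since $X(t)$ need not belong to $D(A)$, one replaces $C$ by its \emph{Yosida extension}
\begin{equation}\label{yosida}
C_\Lambda x:=\lim_{\lambda\to+\infty}C\lambda R(\lambda,A)x,
\end{equation}
whose domain $D(C_\Lambda)$ is the subspace of all $x\in H$ for which this limit exists in $\sY$.

When $\sM=0$, the output is described by a theorem of Weiss \cite{WeissRep,WeissFb}. If $(A,B,C)$ is regular with feedthrough zero, then the state belongs to $D(C_\Lambda)$ at almost every time, and $C_\Lambda$ maps it to the output.

When noise is present, L\"u proved the existence of a mild solution for admissible $B$, and an output estimate for admissible $C$ and $u=0$ \cite[Theorem 2.1 and Proposition 2.7]{Lu}. The theorem of Lahbiri and Hadd \cite[Theorem 2.15]{LH} states that, if $(A,B,C)$ is regular with feedthrough zero, then $X(t)\in D(C_\Lambda)$ for a.e.\ $t$, $\PP$-a.s., and for each $\alpha>0$,
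\begin{equation}\label{main-est}
\|C_\Lambda X\|_{L^2_\F(0,\alpha;\sY)}\le c(\alpha)\big(\|\xi\|_{L^2_{\calF_0}(\Omega,H)}+\|u\|_{L^2_\F(0,\alpha;U)}\big).
\end{equation}
Their proof lifts the equation to a product space, splits the solution in two, and estimates both parts with Gronwall's inequality. Its central step concerns the stochastic convolution
\[
(\T\diamond\zeta)(t):=\int_0^tT(t-s)\zeta(s)\,dW(s).
\]
In \cite[Proposition 2.13]{LH}, the processes $CnR(n,A)(\T\diamond\zeta)$ are shown to form a Cauchy sequence in $L^2$, and an almost everywhere convergent subsequence is extracted. The only other treatment of this step in the same generality that we know, \cite[Theorem 2.4]{FH}, does the same. A further argument is needed here, because convergence along a subsequence does not imply that the limit \eqref{yosida} exists, see Remark \ref{rem:subseq}.

We use the following notation. For a Hilbert space $V$, the space $L^2_{\calF_t}(\Omega,V)$ consists of the square integrable $\calF_t$-measurable random variables, $L^2_\F(0,\alpha;V)$ of the adapted processes in $L^2((0,\alpha)\times\Omega;V)$, and $\calC_\F(0,\alpha;L^2(\Omega,V))$ of the adapted mean square continuous processes on $[0,\alpha]$. Measurability is meant in the strong sense, and we always take progressively measurable versions. For these notions and for the It\^o integral in a Hilbert space, see \cite[Chapters 3 and 4]{DZ}. As $C\lambda R(\lambda,A)x$ is continuous in $(\lambda,x)$, the set $D(C_\Lambda)$ and the map $C_\Lambda$ are Borel. By Fubini's theorem, the order of the two clauses in ``for a.e.\ $t$, $\PP$-a.s.'' is therefore irrelevant.

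In Section \ref{sec:wp}, we prove the theorem of Lahbiri and Hadd, see Theorem \ref{thm:main}. Instead of constructing the output as a limit, we write it down in advance. For admissible $C$, let $\Psi^sx\in L^2(0,\alpha;\sY)$ be the output produced by a state $x$ released at time $s$, and put
\[
N:=\int_0^\alpha\Psi^s\zeta(s)\,dW(s).
\]
It\^o's isometry bounds $N$, and the martingale property gives
\begin{equation}\label{key-intro}
\frac1h\,C\int_0^hT(r)(\T\diamond\zeta)(t)\,dr=\E\Big[\frac1h\int_t^{t+h}N(r)\,dr\,\Big|\,\calF_t\Big],\qquad 0<t<t+h<\alpha.
\end{equation}
Letting $h\downarrow0$, we get $C_\Lambda(\T\diamond\zeta)=N$. No product space, splitting by Gronwall estimates, Cauchy sequence or subsequence is needed. The one tool that we add is the Hardy--Littlewood maximal inequality, which lets us pass to the full limit under the conditional expectation.

Several ingredients come from earlier work. The averages on the left of \eqref{key-intro} are those that define Weiss's Lebesgue extension \cite{WeissObs}. The passage from a stochastic convolution to a martingale in a larger space is close to the dilation method of Hausenblas and Seidler \cite{HS}. Conditional averages like those on the right of \eqref{key-intro} are classical, see Airault and F\"ollmer \cite{AF} and Kurtz \cite{Kurtz}. Our contribution is to use the identity \eqref{key-intro} to observe the state.

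In Section \ref{sec:vcf}, we consider the generator $A+\sP$, where $\sP\in\calL(D(A),H)$ is admissible for $A$, and deduce the variation of constants formula of \cite[Theorem 3.6]{LH}. Its original proof uses a sequence of approximating equations and the stochastic Fubini theorem. Here it follows by applying a bounded operator to the output. We do not revisit the applications to boundary, delay and semilinear systems given in \cite{LH}.

\section{Well-posedness of stochastic regular systems}\label{sec:wp}
This section first recalls the deterministic notions and then treats the system \eqref{system}. Functions of time are extended by zero outside their interval of definition, and we write
\[
m_{t,h}f:=\frac1h\int_t^{t+h}f(r)\,dr,\qquad f^*(t):=\sup_{h>0}\|m_{t,h}f\|.
\]
We use two textbook facts \cite[Chapter I, Section 1]{Stein}. Let $V$ be a Hilbert space. If $f\in L^2_{loc}(\R;V)$, then almost every $t$ is a \emph{Lebesgue point} of $f$, in the sense that
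\[
\lim_{h\downarrow0}\frac1h\int_{t-h}^{t+h}\|f(r)-f(t)\|^2dr=0.
\]
(Apply the scalar theorem to $\|f-v\|^2$, with $v$ in a countable dense subset of the essential range of $f$.) At such a point, both $m_{t,h}f$ and $m_{t-h,h}f$ tend to $f(t)$. Moreover, the Hardy--Littlewood inequality, applied to $\|f\|$, gives an absolute constant $c_0$ such that
\begin{equation}\label{HL}
\|f^*\|_{L^2(\R)}\le c_0\|f\|_{L^2(\R;V)}.
\end{equation}

\subsection{Deterministic regular systems}\label{sec:det}
The operator $B$ is \emph{admissible} for $A$ if
\[
\Phi_tu:=\int_0^tT_{-1}(t-s)Bu(s)\,ds\in H,\qquad u\in L^2(0,t;U),
\]
for one, and then every, $t>0$. In this case $\Phi_t\in\calL(L^2(0,t;U),H)$, its norm is nondecreasing in $t$, and $t\mapsto\Phi_tu$ is continuous in $H$ \cite[Section 4.2]{TW}.

The operator $C$ is \emph{admissible} for $A$ if the map $\Psi x:=CT(\cdot)x$, $x\in D(A)$, satisfies
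\begin{equation}\label{adm}
\|\Psi x\|_{L^2(0,\alpha;\sY)}\le\gamma(\alpha)\|x\|,\qquad\alpha>0.
\end{equation}
Then $\Psi$ extends by density to the \emph{output map} $\Psi:H\to L^2_{loc}([0,\infty);\sY)$, with the same bound.

For $x\in H$, the vector $J(h)x:=\int_0^hT(r)x\,dr$ lies in $D(A)$, and $AJ(h)x=T(h)x-x$. Hence
\[
C_h:=\tfrac1h\,CJ(h)\in\calL(H,\sY),\qquad h>0,
\]
and $C_hx$ is continuous in $h$. If $C$ is admissible, then
\begin{equation}\label{average}
m_{t,h}\Psi x=C_hT(t)x,\qquad x\in H,\quad t\ge0,\quad h>0,
\end{equation}
because both sides are bounded in $x$ and agree on $D(A)$.

\begin{definition}\label{def:regular}
Put $(\Sh_tf)(r):=f(t+r)$ for $t,r\ge0$. The triple $(A,B,C)$ is \emph{regular with feedthrough zero} if $B$ and $C$ are admissible for $A$ and there is a linear map $\sF:L^2_{loc}([0,\infty);U)\to L^2_{loc}([0,\infty);\sY)$ such that
\begin{align}
\|\sF u\|_{L^2(0,\alpha;\sY)}&\le\kappa(\alpha)\|u\|_{L^2(0,\alpha;U)},&&\alpha>0,\label{F-bound}\\
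\Sh_t\sF u&=\Psi\Phi_tu+\sF\Sh_tu,&&t>0,\label{F-shift}\\
\lim_{h\downarrow0}m_{0,h}\sF v&=0&&\text{for every constant control }v\in U.\label{F-reg}
\end{align}
\end{definition}

The next two lemmas are due to Weiss \cite{WeissObs,WeissRep,WeissFb}. We include their standard proofs so that the main theorem does not depend on a quoted representation theorem.

\begin{lemma}\label{lem:abel}
Let $x\in H$. If $C_hx\to y$ as $h\downarrow0$, then $x\in D(C_\Lambda)$ and $C_\Lambda x=y$.
\end{lemma}

\begin{proof}
The function $h\mapsto J(h)x$ is continuous and exponentially bounded in $D(A)$. For large $\lambda$, integration by parts gives $R(\lambda,A)x=\lambda\int_0^\infty e^{-\lambda h}J(h)x\,dh$, and this integral converges in $D(A)$. Thus
\[
C\lambda R(\lambda,A)x=\int_0^\infty se^{-s}\,C_{s/\lambda}x\,ds.
\]
Since $C_hx$ is bounded near $h=0$ and grows at most exponentially, the integral tends to $y$ by dominated convergence.
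\end{proof}

\begin{lemma}\label{lem:det}
Assume that $(A,B,C)$ is regular with feedthrough zero. Let $x_0\in H$ and $u\in L^2_{loc}([0,\infty);U)$, and put $x(t):=T(t)x_0+\Phi_tu$ and $y:=\Psi x_0+\sF u$. Then $x(t)\in D(C_\Lambda)$ and $C_\Lambda x(t)=y(t)$ for a.e.\ $t>0$.
\end{lemma}

\begin{proof}
Let $t>0$ be a Lebesgue point of both $u$ and $y$, and let $v$ be the constant control $u(t)$. By \eqref{average} and \eqref{F-shift},
\[
C_hx(t)=m_{t,h}y-m_{0,h}\sF v-m_{0,h}\sF(\Sh_tu-v).
\]
As $h\downarrow0$, the first term tends to $y(t)$, and the second tends to $0$ by \eqref{F-reg}. By \eqref{F-bound}, the third does not change if $\Sh_tu-v$ is cut off after time $h$. For $h\le1$, its norm is therefore at most $\kappa(1)h^{-1/2}\|\Sh_tu-v\|_{L^2(0,h;U)}$, which tends to $0$. Now apply Lemma \ref{lem:abel}.
\end{proof}

\subsection{A martingale approach to the output process}\label{sec:stoch}
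From now on $\alpha>0$ is arbitrary and fixed.

\begin{definition}
Let $\xi\in L^2_{\calF_0}(\Omega,H)$ and $u\in L^2_\F(0,\alpha;U)$. A \emph{mild solution} of \eqref{system} on $[0,\alpha]$ is a process $X\in L^2_\F(0,\alpha;H)$ such that, for every $t\in[0,\alpha]$,
\begin{equation}\label{mild}
X(t)=T(t)\xi+\Phi_tu+(\T\diamond\sM X)(t),\qquad\PP\text{-a.s.}
\end{equation}
\end{definition}

The existence theorem \cite[Theorem 2.1]{Lu}, \cite[Theorem 2.7]{LH} follows from the usual contraction argument.

\begin{theorem}\label{thm:exist}
Assume that $B$ is admissible for $A$. For all $\xi\in L^2_{\calF_0}(\Omega,H)$ and $u\in L^2_\F(0,\alpha;U)$, the system \eqref{system} has a unique mild solution $X$. It belongs to $\calC_\F(0,\alpha;L^2(\Omega,H))$, depends linearly on $(\xi,u)$, and satisfies
\begin{equation}\label{state-est}
\sup_{0\le t\le\alpha}\|X(t)\|_{L^2(\Omega,H)}\le c_1(\alpha)\big(\|\xi\|_{L^2_{\calF_0}(\Omega,H)}+\|u\|_{L^2_\F(0,\alpha;U)}\big).
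\end{equation}
\end{theorem}

\begin{proof}
The process $x(t):=T(t)\xi+\Phi_tu$ is adapted. Its paths are continuous and bounded by a constant times $\|\xi\|+\|u\|_{L^2(0,\alpha;U)}$, so it is mean square continuous. For $\zeta\in L^2_\F(0,\alpha;H)$, put $\calK\zeta:=\T\diamond\sM\zeta$. By It\^o's isometry and dominated convergence, $\calK\zeta$ is mean square continuous and
\begin{equation}\label{K-est}
\E\|(\calK\zeta)(t)\|^2\le k\int_0^t\E\|\zeta(s)\|^2ds,\qquad k:=\sup_{0\le r\le\alpha}\|T(r)\sM\|^2.
\end{equation}
In the equivalent norm $(\int_0^\alpha e^{-\beta t}\E\|\zeta(t)\|^2dt)^{1/2}$ with $\beta>k$, this gives $\|\calK\|^2\le k/\beta<1$. Hence $X=(I-\calK)^{-1}x$ is the only solution of $X=x+\calK X$ in $L^2_\F(0,\alpha;H)$. Its representative $x+\calK X$ is mean square continuous, satisfies \eqref{mild} for every $t$, and obeys \eqref{state-est} by \eqref{K-est}.
\end{proof}

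By uniqueness, the solutions on different intervals fit together to a solution on $[0,\infty)$ when the control is given there.

We turn to the output. For admissible $C$ and $s\in[0,\alpha]$, define $\Psi^s:H\to L^2(0,\alpha;\sY)$ by
\[
(\Psi^sx)(r):=\begin{cases}0,&r<s,\\(\Psi x)(r-s),&r\ge s.\end{cases}
\]
These operators are strongly continuous in $s$, and $\|\Psi^s\|\le\gamma(\alpha)$. So for $\zeta\in L^2_\F(0,\alpha;H)$ we can form the following It\^o integral in the Hilbert space $L^2(0,\alpha;\sY)$, and It\^o's isometry bounds it:
\begin{equation}\label{N}
N:=\int_0^\alpha\Psi^s\zeta(s)\,dW(s),\qquad
\E\int_0^\alpha\|N(t)\|^2dt\le\gamma(\alpha)^2\,\E\int_0^\alpha\|\zeta(s)\|^2ds.
\end{equation}
We regard $N$ as a jointly measurable function on $(0,\alpha)\times\Omega$. The next result and \eqref{N} together give \cite[Proposition 2.13]{LH}, with the same constant.

\begin{proposition}\label{prop:conv}
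Assume that $C$ is admissible for $A$, and let $\zeta\in L^2_\F(0,\alpha;H)$. Then, for a.e.\ $t\in(0,\alpha)$, $\PP$-a.s.,
\[
(\T\diamond\zeta)(t)\in D(C_\Lambda)\qquad\text{and}\qquad C_\Lambda(\T\diamond\zeta)(t)=N(t).
\]
\end{proposition}

\begin{proof}
Put $Z:=\T\diamond\zeta$. Apply Lebesgue's theorem and \eqref{HL} to each path of $N$. By Fubini's theorem, almost every $t\in(0,\alpha)$ is almost surely a Lebesgue point of $N$ and satisfies $\E[N^*(t)^2]<\infty$. Fix such a $t$.

Bounded operators commute with the It\^o integral. For $0<h<t$ and $s\ge t$ we have $m_{t-h,h}\Psi^s=0$, so $m_{t-h,h}N$ is $\calF_t$-measurable. Hence so is its limit $N(t)$. For $0<h<\alpha-t$ and $s\le t$ we have $m_{t,h}\Psi^s=C_hT(t-s)$ by \eqref{average}, so the martingale property gives
\begin{equation}\label{key}
\E[m_{t,h}N\,|\,\calF_t]=\int_0^tC_hT(t-s)\zeta(s)\,dW(s)=C_hZ(t).
\end{equation}

For $0<\delta<\alpha-t$, let $D_\delta:=\sup_{0<h<\delta}\|m_{t,h}N-N(t)\|$. Subtract $N(t)$ from both sides of \eqref{key} and use Jensen's inequality. Almost surely, $\|C_hZ(t)-N(t)\|\le\E[D_\delta\,|\,\calF_t]$ for all rational $h\in(0,\delta)$, and then for all $h\in(0,\delta)$ by continuity. Therefore
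\[
\E\sup_{0<h<\delta}\|C_hZ(t)-N(t)\|\le\E D_\delta.
\]
By the choice of $t$, almost surely $D_\delta\le2N^*(t)$ and $D_\delta\to0$ as $\delta\downarrow0$. Thus $\E D_\delta\to0$. The supremum on the left is monotone in $\delta$, so it tends to $0$ almost surely. Lemma \ref{lem:abel} completes the proof.
\end{proof}

\begin{remark}\label{rem:subseq}
A convergent subsequence in \eqref{yosida} does not place a vector in $D(C_\Lambda)$. Let $\T$ be the left shift on $L^2(0,\infty)$, and let $Cx=x(0)$, which is admissible. If $x(r)=\sin(\log r)$ on $(0,1)$ and $x=0$ elsewhere, then
\[
C\lambda R(\lambda,A)x=\int_0^\lambda e^{-s}\sin(\log s-\log\lambda)\,ds=\operatorname{Im}\big(\Gamma(1+i)\lambda^{-i}\big)+O(e^{-\lambda}).
\]
This is bounded, so it converges along a subsequence of the integers, but it has no limit as $\lambda\to+\infty$. This is why the proof above keeps the supremum over $h$ inside the expectation.
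\end{remark}

We now obtain the main theorem, together with a formula for the output.

\begin{theorem}\label{thm:main}
Assume that $(A,B,C)$ is regular with feedthrough zero, and let $\sM\in\calL(H)$ and $\alpha>0$. For all $\xi\in L^2_{\calF_0}(\Omega,H)$ and $u\in L^2_\F(0,\alpha;U)$, the mild solution of \eqref{system} satisfies $X(t)\in D(C_\Lambda)$ for a.e.\ $t\in(0,\alpha)$, $\PP$-a.s., and
\begin{equation}\label{output}
C_\Lambda X=\Psi\xi+\sF u+\int_0^\alpha\Psi^s\sM X(s)\,dW(s)\qquad\text{in }L^2(0,\alpha;\sY),\quad\PP\text{-a.s.}
\end{equation}
Moreover, there is a constant $c(\alpha)$, independent of $\xi$ and $u$, such that
\[
\|C_\Lambda X\|_{L^2_\F(0,\alpha;\sY)}\le c(\alpha)\big(\|\xi\|_{L^2_{\calF_0}(\Omega,H)}+\|u\|_{L^2_\F(0,\alpha;U)}\big).
\]
Thus \eqref{system} is well-posed in the sense of \cite{LH}.
\end{theorem}

\begin{proof}
In \eqref{mild}, apply Lemma \ref{lem:det} to each path of $T(\cdot)\xi+\Phi_{(\cdot)}u$, and apply Proposition \ref{prop:conv} with $\zeta=\sM X$. Adding the results gives $X(t)\in D(C_\Lambda)$ and \eqref{output}. The process $C_\Lambda X$ is adapted because $C_\Lambda$ is Borel. By \eqref{adm}, \eqref{F-bound} and \eqref{N},
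\[
\|C_\Lambda X\|_{L^2_\F(0,\alpha;\sY)}\le\gamma(\alpha)\|\xi\|_{L^2_{\calF_0}(\Omega,H)}+\kappa(\alpha)\|u\|_{L^2_\F(0,\alpha;U)}+\gamma(\alpha)\|\sM\|\,\|X\|_{L^2_\F(0,\alpha;H)},
\]
and \eqref{state-est} bounds the last term.
\end{proof}

\begin{remark}
The proof of Proposition \ref{prop:conv} uses three properties of the stochastic integral: the isometry, the martingale property, and commutation with bounded operators. It therefore applies unchanged to a $Q$-Wiener process and a predictable, square integrable Hilbert--Schmidt integrand, which is the setting of \cite[Theorem 2.4]{FH}.
\end{remark}

\section{Application to the variation of constants formula for perturbed equations}\label{sec:vcf}
In this section we apply \eqref{output} to the problem
\begin{equation}\label{perturbed}
dX(t)=(A+\sP)X(t)\,dt+\sM X(t)\,dW(t),\quad t>0,\qquad X(0)=\xi,
\end{equation}
where $\sP\in\calL(D(A),H)$ is an admissible observation operator for $A$. We need the following deterministic facts, see \cite[Sections 4.3 and 5.4]{TW} and \cite[Theorem 2.1]{Hadd}. One has $\|\sP R(\lambda,A)\|\to0$ as $\lambda\to+\infty$. The operator $\sA:=A+\sP$ with domain $D(A)$ generates a $C_0$-semigroup $\sT$, the operator $\sP$ is admissible for $\sA$, and
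\begin{equation}\label{duhamel}
\sT(t)x-T(t)x=\int_0^tT(t-r)\sP\sT(r)x\,dr,\qquad x\in D(A),\quad t\ge0.
\end{equation}
The resolvent identity gives
\[
\sP\lambda R(\lambda,A)=\big(I-\sP R(\lambda,A)\big)\,\sP\lambda R(\lambda,\sA),
\]
and the first factor on the right tends to $I$ in norm. Hence $\sP$ has the same Yosida extension $\sP_\Lambda$ for $A$ as for $\sA$, as is known from \cite{HI}.

As in \cite{LH}, the mild solution of \eqref{perturbed} is the solution of $X=\sT(\cdot)\xi+\sT\diamond\sM X$. It exists and is unique by Theorem \ref{thm:exist}.

\begin{theorem}\label{thm:vcf}
Assume that $\sP\in\calL(D(A),H)$ is admissible for $A$, and let $\sM\in\calL(H)$ and $\xi\in L^2_{\calF_0}(\Omega,H)$. The mild solution of \eqref{perturbed} satisfies $X(t)\in D(\sP_\Lambda)$ for a.e.\ $t>0$, $\PP$-a.s., and $\|\sP_\Lambda X\|_{L^2_\F(0,\alpha;H)}\le c(\alpha)\|\xi\|_{L^2_{\calF_0}(\Omega,H)}$ for every $\alpha>0$. For every $t\ge0$, $\PP$-a.s.,
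\[
X(t)=T(t)\xi+\int_0^tT(t-s)\sP_\Lambda X(s)\,ds+\int_0^tT(t-s)\sM X(s)\,dW(s).
\]
\end{theorem}

\begin{proof}
The triple $(\sA,0,\sP)$ is regular with $\sF=0$. Let $\widetilde\Psi$ be its output map. Theorem \ref{thm:main} gives the first two assertions and, for every $\alpha>0$,
\begin{equation}\label{P-output}
\sP_\Lambda X=\widetilde\Psi^0\xi+\int_0^\alpha\widetilde\Psi^s\sM X(s)\,dW(s)\qquad\text{in }L^2(0,\alpha;H).
\end{equation}
Fix $t\le\alpha$. The operator $L_tf:=\int_0^tT(t-r)f(r)\,dr$ is bounded from $L^2(0,\alpha;H)$ to $H$. Clearly $L_t\widetilde\Psi^s=0$ for $s>t$. By \eqref{duhamel} and the density of $D(A)$, we have $L_t\widetilde\Psi^s=\sT(t-s)-T(t-s)$ for $s\le t$. Applying $L_t$ to \eqref{P-output}, we obtain
\[
\int_0^tT(t-s)\sP_\Lambda X(s)\,ds=\big(\sT(t)-T(t)\big)\xi+\int_0^t\big(\sT(t-s)-T(t-s)\big)\sM X(s)\,dW(s).
\]
The two terms containing $\sT$ add up to $X(t)$, which proves the formula.
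\end{proof}

\end{document}
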